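# A Short Proof of Reconstruction Beyond the Worst Case for Delsarte-Goethals Frames

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jafarpour, Duarte, and Calderbank showed that an $M\times N$ extended Delsarte-Goethals frame of fixed order has two different sparsity scales for noiseless reconstruction. All signals can be recovered up to sparsity of order $\sqrt M$, and no further. Signals with uniformly random support and independent random signs can be recovered with high probability up to order $M/\log N$. The last statement rests on a theorem about random submatrices that is usually proved by decoupling and matrix concentration inequalities. This paper gives a short, self-contained proof with explicit constants. The main observation is that the triangular part of a random Gram matrix controls its own growth, so a single expectation estimate replaces the decoupling argument. The only probabilistic inequalities quoted are the scalar ones of Markov and Hoeffding. The null space basis that the same authors build from self-dual codes is derived from one change of variable.**

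## I. Introduction

Compressed sensing (CS) asks when a $k$-sparse vector $\alpha$ of length $N$ can be reconstructed from $\Phi\alpha$, where $\Phi$ has only $M\ll N$ rows. For a deterministic $\Phi$, the answer depends on whether a small set of exceptional signals is tolerated.

**Worst-case CS:** If no exception is allowed, coherence $\mu$ guarantees reconstruction for $k$ up to order $1/\mu$ [2]. Dirac combs [3] show that this order cannot be improved in general.

**Average-case CS:** If the support and signs are random, an incoherent tight frame permits $k$ of order $M/\log N$ [4], [5]. The difficult step is to show that $k$ random columns are nearly orthonormal. Tropp [4] uses decoupling, following Bourgain and Tzafriri [6], and the noncommutative Khintchine inequality. The simplest proof known to us is that of Chrétien and Darses [7]. It passes to independent column selectors, proves a tail decoupling inequality through a fourth moment bound for Rademacher chaos, and applies the matrix Chernoff inequality three times. The recent extension by Schnass [8] uses the same decoupling, followed by three applications of Freedman's inequality. These works also cover matrices that are not tight frames.

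Jafarpour, Duarte, and Calderbank [1] exhibited both behaviors in the extended Delsarte-Goethals frames (EDGFs). These have $M=2^m$ rows and $N=M^{r+2}+M$ columns, where $r$ is fixed. Their main result is that (i) all $k$-sparse vectors are recoverable for $k\le c_1\sqrt M$; (ii) some $c_2\sqrt M$-sparse vector is not determined by its measurements; and (iii) a vector with uniformly random support and random signs is recoverable with probability at least $1-1/N$ for $k\le c_3M/\log N$. They also construct a basis of the null space from binary self-dual codes. Statements (i) and (iii) are deduced there from [2], [4], [5].

We prove all of this from first principles. For every $m>2r$ we obtain $c_1=2^{-r-1}$ and $c_3=4^{-r}/48$, with $c_2=1$ for even $m$ and $c_2=\sqrt2$ for odd $m$. As in [1], the measurements are noiseless.

The main simplification is in (iii). Draw the columns one at a time, and write their Gram matrix as $I+T+T^\dagger$ with $T$ strictly upper triangular. Each new column adds a rank-one term to $TT^\dagger$. The conditional mean of that term is at most $2/M$ times the Gram matrix of the earlier columns. So while $T$ is small, it grows slowly. This argument needs neither independent selectors nor decoupling.

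To our knowledge this use of the triangular part is new, although treating a scalar quadratic form as a martingale in this way is classical. The other ingredients are known. The trace exponential is the potential of Ahlswede and Winter [9], which Oliveira [10] and Tropp [11] applied to adapted sequences. Barg, Mazumdar, and Wang [12] expose columns one at a time to bound scalar sums of squared correlations. The recovery criterion is due to Fuchs [13], and its combination with Hoeffding's inequality follows [4], [5]. The coherence calculation is standard [14], and the null space vectors are those of [1].

Section II sets up the problem and the frames. Section III treats random supports. Section IV describes the null space, Section V assembles the main theorem, and Section VI concludes.

## II. Background and Notation

### A. Reconstruction by $\ell_1$ Minimization

We write $\|\cdot\|$ for the Euclidean and operator norms, $\dagger$ for the conjugate transpose, and $\preceq$ for the positive semidefinite order. Logarithms are natural. Throughout, $\Phi$ is a complex $M\times N$ matrix with $N\ge2$ unit columns $\varphi_j$. Its *coherence* is $\max_{j\ne l}|\varphi_j^\dagger\varphi_l|$, and its *spark* is the least number of nonzero entries in a nonzero null vector. It is a *tight frame*, with redundancy $N/M$, if $\Phi\Phi^\dagger=(N/M)I$.

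We say that $\alpha$ is *recovered* if it is the unique minimizer of $\|\beta\|_1$ subject to $\Phi\beta=\Phi\alpha$, $\beta\in\mathbb C^N$. This is a convex program. Let $S$ be the support of $\alpha$, let $X$ be the matrix of columns indexed by $S$, and put
$$G\doteq X^\dagger X,\qquad \epsilon\doteq(\alpha_j/|\alpha_j|)_{j\in S}.$$

**Lemma 2.1 (Fuchs' criterion):** If $G$ is invertible and $|\varphi_j^\dagger XG^{-1}\epsilon|<1$ for all $j\notin S$, then $\alpha$ is recovered.

*Proof:* The vector $h=\Phi^\dagger XG^{-1}\epsilon$ equals $\epsilon$ on $S$, and its other entries have modulus less than one. If $\Phi\beta=\Phi\alpha$, then $\|\alpha\|_1=h^\dagger\alpha=h^\dagger\beta\le\|\beta\|_1$. Equality forces $\beta$ to vanish off $S$, and then $\beta=\alpha$ because $X$ is injective. ∎

**Theorem 2.1 (Worst case):** If the coherence is at most $\mu>0$ and $k\le1/(2\mu)$, then every $k$-sparse vector is recovered.

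*Proof:* For $z\ne0$ we have $\|Gz\|_\infty\ge(1-(k-1)\mu)\|z\|_\infty>\|z\|_\infty/2$. So $G$ is invertible and $\|G^{-1}\epsilon\|_\infty<2$. For $j\notin S$ this gives $|\varphi_j^\dagger XG^{-1}\epsilon|<2k\mu\le1$. ∎

### B. Delsarte-Goethals Frames

Let $r\ge0$, $m>2r$, and $M=2^m$. Identify $\mathbb F_2^m$ with the field $\mathbb F_M$, and let $\operatorname{Tr}$ be the trace to $\mathbb F_2$. The Delsarte-Goethals set $DG(m,r)$ is the binary vector space of symmetric matrices $P$ given by
$$x^\top Py=\operatorname{Tr}\Big(a_0xy+\sum_{t=1}^ra_t\big(xy^{2^t}+x^{2^t}y\big)\Big),\qquad a_0,\dots,a_r\in\mathbb F_M.\tag{1}$$

For any binary symmetric $P$ and any $b\in\mathbb F_2^m$, define
$$\chi_{P,b}(x)\doteq i^{\,x^\top Px+2b^\top x},\qquad x\in\mathbb F_2^m,$$
with the exponent computed in the integers modulo 4. Since $P$ is symmetric, the exponent depends only on $x$ modulo 2, and
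$$\chi_{P,b}(x+z)=\chi_{P,b}(x)\,\chi_{P,b}(z)\,(-1)^{x^\top Pz}.\tag{2}$$

Let $U_P$ be the matrix with columns $\chi_{P,b}/\sqrt M$. Then $U_P=D_PH/\sqrt M$, where $H$ is the Hadamard matrix and $D_P=\operatorname{diag}(i^{x^\top Px})$, so $U_P$ is unitary. We write $U\doteq U_0=U^\dagger=U^{-1}$. The Delsarte-Goethals frame (DGF) consists of the blocks $U_P$ with $P\in DG(m,r)$. The EDGF has the identity matrix as one further block.

**Lemma 2.2:** The set $DG(m,r)$ has $M^{r+1}$ elements, and the DGF has coherence at most $2^r/\sqrt M$.

*Proof:* The trace is invariant under squaring, so (1) equals $\operatorname{Tr}(y^{2^r}L(x))$, where
$$L(x)=(a_0x)^{2^r}+\sum_{t=1}^r\Big((a_tx)^{2^{r-t}}+a_t^{2^r}x^{2^{r+t}}\Big).$$
Unless all $a_t$ vanish, $L$ is a nonzero polynomial of degree at most $4^r$, and hence $|\ker P|\le4^r<M$. In particular, different coefficients give different matrices.

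Columns in the same block are orthogonal. For distinct $P,Q\in DG(m,r)$, put $g=\chi_{P,b}\overline{\chi_{Q,c}}$. By (2),
$$\Big|\sum_xg(x)\Big|^2=\sum_{z,x}g(x+z)\overline{g(x)}=\sum_zg(z)\sum_x(-1)^{x^\top(P+Q)z}\le4^rM.$$
Dividing by $M^2$ gives the bound. ∎

## III. Random Supports in a Tight Frame

A *random $k$-sparse vector* is a real vector whose support is uniform among the $k$-subsets of $\{1,\dots,N\}$ and whose signs, given the support, are independent and uniform. Its nonzero magnitudes are arbitrary.

We begin with an inequality for rank-one updates. It follows from the Golden-Thompson inequality, but it also has a short direct proof.

**Lemma 3.1:** If $Y\succeq0$ and $\|u\|\le1$, then
$$\operatorname{tr}e^{Y+uu^\dagger}\le\operatorname{tr}e^Y+2\,u^\dagger e^Yu.$$

*Proof:* Diagonalizing $Y$, write $p_a\doteq u^\dagger Y^au=\sum_jw_j\lambda_j^a$ with $w_j,\lambda_j\ge0$. Then
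$$2(p_0p_{a+b}-p_ap_b)=\sum_{j,l}w_jw_l(\lambda_j^a-\lambda_l^a)(\lambda_j^b-\lambda_l^b)\ge0.$$
Since $p_0\le1$, it follows that $p_ap_b\le p_{a+b}$.

Now expand $(Y+uu^\dagger)^n$. A product containing $s\ge1$ factors $uu^\dagger$ has trace $p_{a_1}\cdots p_{a_s}$ with $a_1+\dots+a_s=n-s$, which is at most $p_{n-s}$. Therefore
$$\operatorname{tr}e^{Y+uu^\dagger}-\operatorname{tr}e^Y\le\sum_{n\ge s\ge1}\frac1{n!}\binom ns p_{n-s}=(e-1)\,u^\dagger e^Yu.\qquad∎$$

**Lemma 3.2:** Let $\Phi$ be a tight frame with coherence at most $\mu$, where $\mu\ge1/\sqrt M$. Let $1\le k\le N/2$ and $\theta\doteq k\mu^2$. Draw the columns of $X=[x_1,\dots,x_k]$ from $\Phi$ uniformly without replacement. Then
$$\Pr\big[\|X^\dagger X-I\|>\tfrac12\big]\le e^6k\,e^{-1/(16\theta)}.$$

*Proof:* Let $\mathbb E_t$ denote expectation given the first $t$ draws. Define
$$X_t\doteq[x_1,\dots,x_t,0,\dots,0],\qquad y_t\doteq X_{t-1}^\dagger x_t,\qquad T_t\doteq[y_1,\dots,y_t,0,\dots,0],$$
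where both matrices have $k$ columns. Then $\|y_t\|^2\le\theta$, and $T_t$ is the strictly upper triangular part of $X_t^\dagger X_t$.

Given the past, $x_t$ is uniform on at least $N/2$ columns, so $\mathbb E_{t-1}[x_tx_t^\dagger]\preceq\frac2N\Phi\Phi^\dagger=\frac2MI$. Hence
$$\mathbb E_{t-1}[y_ty_t^\dagger]\preceq\frac2MX_{t-1}^\dagger X_{t-1}\preceq\frac2M\big(1+2\|T_{t-1}\|\big)I.\tag{3}$$

Put $u_t=y_t/\sqrt\theta$ if $\|T_{t-1}\|\le1/4$, and $u_t=0$ otherwise. Then $\|u_t\|\le1$. Since $M\theta\ge k$, inequality (3) gives $\mathbb E_{t-1}[u_tu_t^\dagger]\preceq\frac3kI$. With $Y_t\doteq\sum_{s\le t}u_su_s^\dagger$, Lemma 3.1 yields
$$\mathbb E_{t-1}\operatorname{tr}e^{Y_t}\le\Big(1+\frac6k\Big)\operatorname{tr}e^{Y_{t-1}}.$$
As $\operatorname{tr}e^{Y_0}=k$, we obtain $\mathbb E\operatorname{tr}e^{Y_k}\le e^6k$.

Suppose that $X^\dagger X-I=T_k+T_k^\dagger$ has norm greater than $1/2$. Then there is a first $t$ with $\|T_t\|>1/4$, and
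$$Y_k\succeq Y_t=\frac1\theta\sum_{s\le t}y_sy_s^\dagger=\frac1\theta T_tT_t^\dagger.$$
Thus $Y_k$ has an eigenvalue greater than $1/(16\theta)$, and $\operatorname{tr}e^{Y_k}>e^{1/(16\theta)}$. Markov's inequality finishes the proof. ∎

**Theorem 3.1 (Average case):** Let $\Phi$ be a tight frame with coherence at most $\mu$, where $\mu\ge1/\sqrt M$. If
$$1\le k\le\frac{1}{48\,\mu^2\log N},$$
then a random $k$-sparse vector is recovered with probability at least $1-1/N$.

*Proof:* The hypothesis gives $48k\log N\le M\le N$. So $N>33$, whence $\log N>3$ and $k<N/144$. With $\theta=k\mu^2$ we also have $e^{-1/(16\theta)}\le N^{-3}$. List the support in random order. By Lemma 3.2, $\|G-I\|\le1/2$ except with probability $e^6kN^{-3}\le3N^{-2}$.

Fix a support with $\|G-I\|\le1/2$. For $j\notin S$, the vector $z=G^{-1}X^\dagger\varphi_j$ satisfies $\|z\|^2\le4\|X^\dagger\varphi_j\|^2\le4\theta$. Hoeffding's inequality states that $\Pr[|a^\top\epsilon|\ge s]\le2e^{-s^2/(2\sigma^2)}$ for $s>0$ and real $a$ with $\|a\|\le\sigma$. Apply it with $s=1/\sqrt2$ to the real and imaginary parts of $z$ to get
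$$\Pr\big[|z^\dagger\epsilon|\ge1\big]\le4e^{-1/(16\theta)}\le4N^{-3}.$$
Summing over $j$, the criterion of Lemma 2.1 fails with total probability at most $7N^{-2}<1/N$. ∎

Taking $\mu$ to be the larger of the coherence and $1/\sqrt M$ gives the general result quoted as Theorem 2.2 in [1].

*Remark 3.1:* The short proof does not depend on $k\mu^2$ being small. Although we do not need this, the conclusion also holds for tight frames with coherence at most $\mu=1/(17\log N)$ and $1\le k\le M/(384\log N)$. Up to constants, this is the range considered in [5], [7].

To see this, take $\theta=1/(48\log N)\ge 8k/M$. Fix $j$, and let $\xi_t=|x_t^\dagger\varphi_j|^2/\mu^2$, except that $\xi_t=0$ if the $t$th draw is $j$. Then $0\le\xi_t\le1$ and $\mathbb E_{t-1}e^{\xi_t}\le1+4/(M\mu^2)$, so
$$\Pr\Big[\mu^2\sum_t\xi_t>\theta\Big]\le e^{(4k/M-\theta)/\mu^2}\le N^{-3}.$$
Outside an event of probability $N^{-2}$, therefore, $\|y_t\|^2\le\theta$ for all $t$ and $\|X^\dagger\varphi_j\|^2\le\theta$ for all $j\notin S$. Repeat the two proofs above, setting $u_t=0$ also when $\|y_t\|^2>\theta$. The failure probability is at most $8N^{-2}<1/N$.

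## IV. Binary Self-Dual Codes and the Null Space

Let $\mathcal C\subseteq\mathbb F_2^m$ be a linear code with dual $\mathcal C^\perp$ and indicator vector $v$. It is *self-dual* if $\mathcal C=\mathcal C^\perp$, in which case $m$ is even and $|\mathcal C|=\sqrt M$.

**Definition 4.1:** The *combs* of $\mathcal C$ are the $M$ vectors
$$f_{a,b}(x)\doteq(-1)^{b^\top(x+a)}v(x+a),$$
where $a$ runs over coset representatives of $\mathcal C$ and $b$ runs over coset representatives of $\mathcal C^\perp$.

These are the characters of $\mathcal C$, translated to each of its cosets. They therefore form an orthogonal basis of $\mathbb C^M$, and each has squared norm $|\mathcal C|$.

**Lemma 4.1:** Let $P$ be any binary symmetric matrix, and put $\mathcal C_P\doteq\{z\in\mathcal C:Pz\in\mathcal C^\perp\}$. Then $U_P^\dagger f_{a,b}$ has at most $M/|\mathcal C_P|$ nonzero entries.

*Proof:* Up to scaling and conjugation, the entry indexed by $y$ is $\sum_{x\in a+\mathcal C}f_{a,b}(x)\chi_{P,y}(x)$. For $z\in\mathcal C_P$, the substitution $x\mapsto x+z$ preserves this sum. By (2), it multiplies every term by the same factor
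$$i^{\,z^\top Pz}(-1)^{(y+b+Pa)^\top z}.$$
If the sum is nonzero, this factor equals one for all $z\in\mathcal C_P$. So any two indices of nonzero entries differ by an element of $\mathcal C_P^\perp$. ∎

**Theorem 4.1:** Let $\mathcal C$ be self-dual and let $P$ be a binary symmetric matrix. The vectors
$$w_{a,b}\doteq(2\sqrt M)^{-1/2}\,\big[\,U_P^\dagger f_{a,b}\,;\,-Uf_{a,b}\,\big]$$
form an orthonormal basis of the null space of $[U_P,U]$. If $P\mathcal C\subseteq\mathcal C$, each of them is $2\sqrt M$-sparse.

*Proof:* Both blocks are unitary, so $f\mapsto[U_P^\dagger f;-Uf]/\sqrt2$ is an isometry from $\mathbb C^M$ onto the null space. Apply it to the normalized combs. If $P\mathcal C\subseteq\mathcal C$, then Lemma 4.1, used with $P$ and with the zero matrix, shows that each half is $\sqrt M$-sparse. ∎

This is Theorem 4.1 of [1], without the assumption that $P$ has zero diagonal. Indeed, summing characters over $\mathcal C$ gives $(Uf_{a,b})(y)=(-1)^{a^\top y}v(y+b)$. In terms of the translations $A_a$ and modulations $B_b$ of [1], the vector $w_{a,b}$ is thus a multiple of $[HD_P^{-1}A_aB_bv/\sqrt M;\,-B_aA_bv]$. The statement printed there omits the normalization and the minus sign.

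*Remark 4.1:* The same construction gives the null space of a whole DGF or EDGF. For each block $V$ other than $U$ and each comb $f$, place $V^\dagger f$ in the position of $V$, place $-Uf$ in the position of $U$, and put zeros elsewhere. These $N-M$ null vectors are independent, as their entries outside the position of $U$ show. Hence they form a basis. Any linear code may be used here, so $m$ may have either parity.

## V. Extended Delsarte-Goethals Frames

We can now prove the main result.

**Theorem 5.1:** Let $r\ge0$ and $m>2r$ be integers, and let $\Phi$ be the corresponding EDGF. Then:

I. $\Phi$ has $M=2^m$ rows and $N=M^{r+2}+M$ columns. It is a tight frame with redundancy $M^{r+1}+1$ and coherence at most $2^r/\sqrt M$.

II. Every $k$-sparse vector with $k\le\sqrt M/2^{r+1}$ is recovered.

III. Two distinct real $2^{\lceil m/2\rceil}$-sparse vectors have the same measurements, and $\operatorname{spark}(\Phi)\le2^{\lfloor m/2\rfloor}+2^{\lceil m/2\rceil}$. For even $m$, these two quantities are $\sqrt M$ and $2\sqrt M$.

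IV. If $1\le k\le M/(48\cdot4^r\log N)$, then a random $k$-sparse vector is recovered with probability at least $1-1/N$.

*Proof:* By Lemma 2.2, $\Phi$ consists of $M^{r+1}+1$ unitary blocks, which gives its size and tightness. Every entry of $U_P$ has modulus $1/\sqrt M$, so adding the identity block preserves the coherence bound. This proves Part I. Parts II and IV are Theorems 2.1 and 3.1 with $\mu=2^r/\sqrt M$.

For Part III, let $v$ be the indicator of any linear code of dimension $\lfloor m/2\rfloor$. By Lemma 4.1 with $P=0$, the real vector $Uv$ is $2^{\lceil m/2\rceil}$-sparse. The identity $Iv=U(Uv)$ represents one measurement vector in two different blocks, and the difference of the two representations is a null vector. ∎

The value $2\sqrt M$ is obtained in [1] from a self-dual code of length $m$, so that argument requires $m$ to be even. Part III agrees with it in that case and gives $3\sqrt{M/2}$ for odd $m$.

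*Remark 5.1:* Only the upper bound on the coherence is used, here or in [1], but it is attained. Choose an $r$-dimensional subspace $W\subset\mathbb F_M$ on which $\operatorname{Tr}(xy)$ vanishes. It can be built one vector at a time: at dimension $d<r$ the next vector must satisfy $d+1$ linear conditions, and $m-d-1>d$.

Let $g(x)=\prod_{w\in W}(x+w)=\sum_{t=0}^rg_tx^{2^t}$, a linear map with kernel $W$. Its adjoint for the trace form is $g^*(x)=\sum_t(g_tx)^{2^{-t}}$, which has an $r$-dimensional kernel and image $W^\perp\supseteq W$. On expansion, the form $\operatorname{Tr}(g^*(x)g^*(y))$ has the shape (1). Its matrix $P$ has kernel $(g^*)^{-1}(W)$, of size $4^r<M$. By Lemma 4.1 with $\mathcal C=\mathbb F_2^m$, the constant column of $U$ has at most $M/4^r$ nonzero coefficients in the basis $U_P$. One of them has modulus at least $2^r/\sqrt M$.

## VI. Conclusion

The noiseless reconstruction properties of the extended Delsarte-Goethals frames follow from two elementary facts. The shift rule (2), with a count of polynomial roots, gives the coherence and the sparse null vectors. For fixed $r$, these place the worst-case threshold at order $\sqrt M$. The bound (3) keeps the Gram matrix of a random support close to the identity, which gives reconstruction at order $M/\log N$ when the support and signs are random.

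## References

[1] S. Jafarpour, M. F. Duarte, and R. Calderbank. Beyond worst-case reconstruction in deterministic compressed sensing. *Proc. IEEE International Symposium on Information Theory*, 2012.

[2] D. L. Donoho and M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization. *Proc. Nat. Acad. Sci.*, 100(5):2197–2202, 2003.

[3] D. L. Donoho and P. B. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 49(3):906–931, 1989.

[4] J. A. Tropp. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.*, 25(1):1–24, 2008.

[5] E. J. Candès and Y. Plan. Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.*, 37(5A):2145–2177, 2009.

[6] J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 57(2):137–224, 1987.

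[7] S. Chrétien and S. Darses. Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality. *Statist. Probab. Lett.*, 82:1479–1487, 2012.

[8] K. Schnass. Conditioning of incoherent sub-dictionaries sampled from a coherent dictionary. arXiv:2606.24323, 2026.

[9] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory*, 48(3):569–579, 2002.

[10] R. I. Oliveira. Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600, 2009.

[11] J. A. Tropp. User-friendly tail bounds for matrix martingales. Caltech ACM Technical Report 2011-01, 2011.

[12] A. Barg, A. Mazumdar, and R. Wang. Restricted isometry property of random subdictionaries. arXiv:1506.06345, 2015.

[13] J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inform. Theory*, 50(6):1341–1344, 2004.

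[14] R. Calderbank and S. Jafarpour. Reed Muller sensing matrices and the LASSO. *Sequences and Their Applications (SETA)*, pp. 442–463, 2010.
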